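# The Limits of Hammerstein System Identification with Order Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithms based on order statistics sort the input–output pairs of a dynamic system by input value and so discard time. For a nonlinearity of smoothness $p$, the classical rate of their mean integrated square error is $n^{-2p/(2p+1)}$. We determine when any algorithm using the sorted pairs can have a better exponent. The system is a first-order cascade with a known nonzero pole, uniform white input, and Gaussian output noise of known standard deviation $\sigma$. Its noise-free output is assumed to have a Lipschitz density. For $p<1$, the classical rate is minimax even when $\sigma=0$, although the same noise-free data in time order give $n^{-2p}$. For $p>1$ and $\sigma=n^{-s}$, the exponent can be improved if and only if $s>1/3$. On an explicit interval of $s$ beyond $1/3$, the minimax error is $\sigma^{6p/(2p+1)}$ up to a factor $n^{o(1)}$.**

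***Index Terms*—Hammerstein system, order statistics, nonparametric regression, minimax lower bounds, permanents.**

## I. Introduction

The nonlinearity of a Hammerstein system is, up to constants, the regression of the output on the current input. This regression is disturbed by measurement noise and by the response of the linear subsystem to earlier inputs. Greblicki and Pawlak [7] estimate it from the input order statistics and the outputs paired with them. For a periodic characteristic of smoothness $p\ge1/2$, they obtain a mean integrated square error (MISE) of order $n^{-2p/(2p+1)}$, which is Stone's optimal rate [17].

Stone's bound explains this rate only when the measurement noise has a fixed positive variance. The second disturbance is a function of the inputs, and an observer who knows the time order can cancel it. An observer of the sorted data still holds every input and every output, but does not know which observation preceded which. In this paper, we ask how much such an observer can gain when the measurement noise is small or absent.

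We study the first-order cascade used in the simulations of [7, eq. (26)], with uniform input, Gaussian noise of standard deviation $\sigma$, and a Lipschitz density of the noise-free output. For $p<1$, nothing can be gained in rate, even without measurement noise. For $p>1$, there is a threshold at $\sigma=n^{-1/3}$, the same for all $p$. With more noise, the classical exponent is optimal. With somewhat less, the optimal exponent is that of $\sigma^{-3}$ independent observations, and we give an algorithm attaining it. The lower bounds hold for a known system, and hence for every class of systems and input densities that contains it.

Other algorithms based on ordered observations or nearest neighbors are examined in [8], [9]. We know of no earlier lower bound that separates such algorithms from those using time. Noise-free regression is treated in [13]. Learning linear dynamics from unsequenced states was proposed by Huang and Schneider [11]. Durot and Mukherjee [4] find a noise threshold in monotone shuffled regression, where it is the pairing of inputs with outputs that is lost.

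The closest work in method is that on broken samples [1], [12] and permutation mixtures [10]. It compares shuffled data with independent data, and Han and Niles-Weed [10] express the relevant second moment as a permanent. Those bounds require a finite $\chi^2$ divergence, and in the noise-free system it is infinite. We let the fine structure of the unknown characteristic do the smoothing instead. The proof uses Radhakrishnan's entropy argument [16] for Brégman's inequality [2], the fact that rough random functions have bounded occupation densities [6], and the symmetry between a parameter and a draw from its posterior [18].

## II. Preliminaries

The system is stationary and is described by

$$X_t=aX_{t-1}+m(U_t),\qquad Y_t=X_t+\sigma Z_t, \tag{1}$$

where $0<|a|<1$ and $0\le\sigma\le1$. The $U_t$ are uniform on $[0,1]$, the $Z_t$ are standard normal, and all are independent. An *order-statistics algorithm* is any estimate computed from

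$$(U_{(1)},Y_{[1]}),\dots,(U_{(n)},Y_{[n]}),$$

where $U_{(1)}<\dots<U_{(n)}$ and $Y_{[j]}$ is the output paired with $U_{(j)}$. Equivalently, it sees the $n$ pairs in uniformly random order.

Let $\mathcal H(p,L)$ be the Hölder ball on $[0,1]$: the derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by $L$, and the last is Lipschitz of order $p+1-\lceil p\rceil$ with constant $L$. Let $\mathcal M(p,L)$ consist of those $m\in\mathcal H(p,L)$ for which $X_t$ has an $L$-Lipschitz density. This condition excludes nearly constant characteristics. It holds for large $L$ if $m(U_t)$ has a density of bounded variation. Define

$$R_n(\sigma)=\inf_{\hat m}\ \sup_{m\in\mathcal M(p,L)}E\int_0^1(\hat m-m)^2,$$

where the infimum is over order-statistics algorithms, which may depend on $a,\sigma,p,L$. Since noise can be added to the data, $R_n$ is nondecreasing in $\sigma$.

Throughout, $L\ge L_0(a,p)$ is fixed, $n$ is large, and $\ell=\lceil\log^2n\rceil$. Positive constants $c,C$ depend on neither $n$ nor $m$. We write KL for relative entropy. We often use Freedman's inequality [5]: for a real martingale with increments bounded by $b$, the probability that it ever exceeds $\sqrt{2vx}+bx$ in modulus while the sum of its conditional variances is at most $v$ does not exceed $2e^{-x}$.

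We first record the classical rate. Let $P(u,u')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $\lceil p\rceil$ on $D_0=\lceil n^{1/(2p+1)}\rceil$ equal cells. Put

$$\tilde m(u)=n^{-1}\sum_{t=1}^nY_t\,(P(u,U_t)-a).$$

*Lemma 1:* Uniformly over $\mathcal H(p,L)$, the MISE of $\tilde m$ is $O(n^{-2p/(2p+1)})$. If $\sigma\log n\le1$, then with probability $1-O(1/n)$,

$$\|\tilde m-m\|_\infty\le n^{-p/(2p+1)}\log n,\qquad \Big|\int(\tilde m-m)\Big|\le n^{-1/2}\log n.$$

*Proof:* With $\xi_t=aX_{t-1}+\sigma Z_t$, the quantity $n(\tilde m-Pm)(u)$ equals

$$\sum_t\big[m(U_t)P(u,U_t)-Pm(u)+\xi_t(P(u,U_t)-1)\big]+a(X_0-X_n)+(1-a)\sigma\sum_tZ_t.$$

The first sum is a martingale with variance $O(nD_0)$, and $\|Pm-m\|_\infty\le CD_0^{-p}$. This gives the MISE. Given $Z_t$'s bounded by $\log n$, the increments and their conditional variances are $O(D_0)$. Freedman's inequality at $\lceil p\rceil$ points of each cell then gives the uniform bound. Integration over $u$ turns the first sum into $\sum_t(m(U_t)-\int m)$, which gives the last bound. □

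Let $\beta=|a|^3/4$ and $c_a=(1-|a|)/8$. Fix a $C^\infty$ function $m_0$ with values in $[0,c_a]$ that vanishes on $[0,\beta]$ and equals $c_au$ on $[2\beta,1]$. Call a random variable *regular* if it is bounded by $2c_a$ and its law is a mixture giving weight $1-2\beta$ to some convolution with the uniform law on $[2\beta c_a,c_a]$.

*Lemma 2:* Let $W_0,W_1,\dots$ be independent and bounded by $2c_a$.

(i) If all but at most $k_0$ of them are regular, then $\sum_ja^jW_j$ has a $C^2$ density whose second derivative is bounded by a constant depending only on $a$ and $k_0$.

(ii) If all are regular, the laws of $\sum_{j<\ell}a^jW_j+a^\ell v$ and $\sum_{j<\ell}a^jW_j+a^\ell v'$ differ in total variation by at most $C|a|^{\ell/2}(1+|v-v'|)$.

*Proof:* Condition on the mixture components, and let $T$ be the fourth index at which a uniform summand occurs. Four uniform densities of widths at least $c|a|^T$ have a $C^2$ convolution with second derivative at most $C|a|^{-3T}$. Since $\Pr\{T\ge j\}\le Cj^3(|a|^3/2)^j$ for $j\ge1$, this bound has finite mean, which proves (i). Except with probability $|a|^{\ell/2}$, a uniform summand occurs at some $j\le\ell/2$. Its width is at least $c|a|^{\ell/2}$, which proves (ii). □

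All characteristics in our lower bounds are small perturbations of $m_0$ on $[0,\beta]$ with bounded Hölder norms. By Lemma 2(i), they belong to $\mathcal M(p,L_0)$.

## III. Information in Ordered Observations

Both lower bounds rest on the auxiliary model

$$V_t=aV_{t-1}+A_t,\qquad t=1,\dots,n. \tag{2}$$

Each time $t$ is a *visit* with probability $h$.

- At a visit, a label $z_t$ with law $\nu$ and a variable $\zeta_t$ with density $\kappa$ are drawn independently, and $A_t=M(z_t)+\zeta_t$.
- At other times, $(z_t,A_t)$ has a fixed law under which $A_t$ is regular.

These draws are independent over time. The initial state $V_0$ is independent of them and has the stationary law $g_\infty$ of the chain without visits. The record at time $t$ consists of $z_t$, $V_t$, and the visit indicator. The records are observed in random order.

For functions $M,M'$, let $r=r_{M,M'}$ be the density of

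$$M(z)-M'(z)+\zeta-\zeta',$$

where $z\sim\nu$ and $\zeta,\zeta'\sim\kappa$ are independent. The next lemma is the main tool of the paper.

*Lemma 3:* Fix $\gamma>0$. Let $h\le n^{-\gamma}$, let the function $\kappa$ have variation at most $n^{1/\gamma}$, and let $|M|+|\zeta|\le\varepsilon\le c_a$ for all $M$ considered. There are laws $P_M$ and $Q$ of the shuffled records with the following properties.

(a) $P_M$ is within $o(1)$ of the true law in total variation, uniformly.

(b) $Q$ does not depend on $M$. Under $Q$, given everything else, the labels at the visits are independent with law $\nu$.

(c) For every prior $\Pi$ on $M$,

$$\mathrm{KL}\Big(\int P_M\,\Pi(dM)\,\Big\|\,Q\Big)\le Cnh\varepsilon^2+\log E\exp\big(\Lambda\|r_{M,M'}\|_\infty\big). \tag{3}$$

Here $M,M'$ are independent draws from $\Pi$, $\Lambda=(\log n)^C$, and $C$ depends only on $a$ and $\gamma$.

We prove it in Appendix A. The first term in (3) is what independent observations would give. The second accounts for the fact that the disturbances $aV_{t-1}$ can all be found somewhere in the data.

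Let $\phi\not\equiv0$ be a $C^\infty$ function supported in $(0,1)$, bounded by $1$, and odd about $1/2$. Split an interval $I\subset[0,\beta]$ of length $h$ into $D=h/w$ cells with left ends $u_i$. For independent uniform signs $\omega_i$, put

$$\theta_\omega(u)=c_0w^p\sum_{i=1}^D\omega_i\,\phi\big((u-u_i)/w\big). \tag{4}$$

*Lemma 4:* Let $m=\theta_\omega+o(w^p)$ uniformly on $I$. Suppose that, after a change of $o(1)$ in total variation, the data carry at most $D/10$ nats of information about $\omega$. Then every estimate satisfies $E\int_I(\hat m-m)^2\ge c\,c_0^2hw^{2p}$.

*Proof:* Estimate $\omega_i$ by the sign of the inner product of $\hat m$ with the $i$th bump. The informations about the individual signs sum to at most $D/10$. By Fano's inequality, the average error probability is at least $1/4-o(1)$. Each error contributes at least $c\,c_0^2w^{2p+1}$ to the integral. □

## IV. Lower Bounds

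*Theorem 1:* Let $0<p<1$. For system (1) and all $0\le\sigma\le1$,

$$c\,n^{-2p/(2p+1)}\le R_n(\sigma)\le C\,n^{-2p/(2p+1)}.$$

*Remark 1:* If $\sigma=0$ and the time order is known, then $Y_t-aY_{t-1}=m(U_t)$. Nearest neighbor interpolation then has MISE $O(n^{-2p})$. Thus, for $p$ near $1$, sorting reduces the exponent from almost $2$ to less than $2/3$.

*Proof of Theorem 1:* The upper bound is Lemma 1. For the lower bound, we may take $\sigma=0$. Put

$$w=n^{-1/(2p+1)},\qquad b=\lceil w^{-(1-p)/3}\rceil,\qquad h=w\lfloor1/(bw)\rfloor,$$

and let $w_j=wb^{-j}$ and $\eta_j=w_j^p$. Let $J$ be the least integer for which $\tau:=\eta_{J+1}\le n^{-6}$. Then $J$ is bounded and $\tau\ge n^{-7}$.

Choose at least $c/h$ disjoint intervals of length $h$ in $[0,\beta]$. Outside them, let $m=m_0$. On each such interval $I$, independently, let

$$m=\theta_\omega+G+G_*,\qquad G=G_1+\dots+G_J,$$

with independent summands defined as follows. The function $G_j$ is piecewise linear with mesh $w_j$ and vanishes at the ends of $I$. Its values at the other nodes are independent and uniform on $[-\eta_j,\eta_j]$. For $G_*$, split $I$ into $n^3$ equal cells. On each, put a symmetric trapezoid that is flat outside a fraction $n^{-2}$ of the cell, with independent heights uniform on $[-\tau,\tau]$. Every summand has bounded Hölder norm.

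Fix $I$ and condition on $m$ outside $I$. Call $t$ a visit if $U_t\in I$. By Lemma 2(ii), the law of $X_0$ is within $\ell h+o(1)=o(1)$ of $g_\infty$. With probability $1-O(1/n)$, the inputs in $I$ fall on flat parts of distinct trapezoids. Up to $o(1)$ in total variation, we therefore have model (2) with $z_t=U_t$, $M=\theta_\omega+G$, $\zeta_t$ uniform on $[-\tau,\tau]$, and $\varepsilon=2c_0w^p$.

We apply Lemma 3 for fixed $\omega$, so that $M-M'=G-G'$. We claim that

$$\log E\exp(\Lambda\|r\|_\infty)=o(D). \tag{5}$$

Fix $G'$ and a real number $d$. Let $\mathcal E_0=I$ and

$$\mathcal E_j=\{u\in I:\ |G_1(u)+\dots+G_j(u)-G'(u)-d|\le2\eta_{j+1}\}.$$

These sets decrease. Their Lebesgue measures $x_j$ satisfy $r(d)\le x_J/(h\tau)$.

Outside the two end cells, $G_j(u)$ has density at most $1/\eta_j$. Given $G_1,\dots,G_{j-1}$, the inner cells thus contribute to $x_j$ a total with mean at most $4x_{j-1}\eta_{j+1}/\eta_j$. Each cell contributes at most $w_j$, and cells of equal parity contribute independently. The Cauchy–Schwarz inequality and the bound $e^y\le1+2y$ on $[0,1]$ give

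$$E\{e^{\lambda x_j}\mid G_1,\dots,G_{j-1}\}\le\exp(1+8\lambda x_{j-1}\eta_{j+1}/\eta_j),\qquad 0\le\lambda w_j\le1/2.$$

Use this for $j=J,\dots,1$ with $\lambda_j=8^{J-j}\Lambda/(h\eta_{j+1})$. This is allowed because $\lambda_jw_j\le C\Lambda b^2w^{1-p}\to0$. We obtain

$$\log Ee^{\Lambda r(d)}\le J+8^J\Lambda/\eta_1\le J+C\Lambda b^2w^{1-p}D=o(D).$$

The function $r$ is $\tau^{-2}$-Lipschitz and supported in $[-1,1]$. Its supremum therefore exceeds its maximum over a grid of $O(n^{14})$ points by at most $1$. This proves (5).

Since $Q$ does not depend on $\omega$, the information about $\omega$ is bounded by the right side of (3). As $nhw^{2p}=D$, that bound is $(Cc_0^2+o(1))D$. For small $c_0$, Lemma 4 gives a Bayes risk of at least $chw^{2p}$ on $I$. Summing over the intervals completes the proof. □

*Remark 2:* The characteristics just used have Lipschitz constants $O(n^{6(1-p)/p})$, and the noise-free problem is invariant under scaling of $m$. Rescaling them and letting $p\uparrow1$ gives the lower bound $n^{-2/3-o(1)}$ over the whole Lipschitz ball $\mathcal H(1,L)$, for every $\sigma$. The rescaled characteristics do not belong to $\mathcal M(1,L)$.

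For smoother characteristics, the measurement noise takes the place of $G$.

*Theorem 2:* Let $p\ge1$ and $\sigma=n^{-s}$ with $s>0$. For system (1),

$$R_n(\sigma)\ge(n+\sigma^{-3})^{-2p/(2p+1)}\,n^{-o(1)}.$$

*Proof:* We first move part of the noise into the state. The filter

$$\frac1{1-az}-\frac1{1-a^2}=\frac a{1-a^2}\cdot\frac{z-a}{1-az}$$

has constant modulus on $|z|=1$. Let $e_t$ and $Z_t'$ be independent centered normal variables with variances $\sigma^2(1-a^2)^2/(2a^2)$ and $\sigma^2/2$. Put $B_t=Z_t'-e_t/(1-a^2)$. Then $\sum_{j\ge0}a^je_{t-j}+B_t$ is white Gaussian noise with variance $\sigma^2$.

The pair $(e_t,B_t)$ is nondegenerate. We can thus write $e_t=c_1B_t+\chi_t+\zeta_t$, where $B_t,\chi_t,\zeta_t$ are independent centered normal variables whose standard deviations are fixed positive multiples of $\sigma$. System (1) has the same law as

$$V_t=aV_{t-1}+m(U_t)+\chi_t+c_1B_t+\zeta_t,\qquad Y_t=V_t+B_t. \tag{6}$$

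Fix a small $\gamma>0$. Let $w^{2p+1}=n^{-2\gamma}/(n+\sigma^{-3})$ and $h=w\lfloor n^{-\gamma}/w\rfloor$. Take $m=m_0+\theta_\omega$, with one interval $I$ and $c_0=1$. Since $p\ge1$,

$$\rho:=w^p\sigma^{-1}\log n\to0.$$

At a visit to $I$, put $\vartheta_t=\theta_\omega(U_t)+\chi_t$. Because $\phi$ is odd, the law of $\vartheta_t$ does not depend on $\omega$. Condition $B_t$, $\zeta_t$, and $\vartheta_t$ (at other times, $\chi_t$) to have modulus at most $\sigma\log n$, and draw $V_0$ from $g_\infty$. By the normal tail bound and Lemma 2(ii), this changes the law by $o(1)$.

We now have model (2). At visits, $z_t=(\vartheta_t,B_t)$ and $M(z_t)=\vartheta_t+c_1B_t$. At other times, $z_t=(U_t,B_t)$. Neither $M$ nor $P=P_M$ depends on $\omega$. Lemma 3 with a one-point prior, $\varepsilon=C\sigma\log n$, and $\|r\|_\infty\le C/\sigma$ gives

$$\mathrm{KL}(P\|Q)\le(\log n)^C(n\sigma^2+\sigma^{-1}). \tag{7}$$

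Number the shuffled visit records by $i$, and let $\mathcal R$ denote all the data except the $\vartheta_i$. The actual observations are a function of $\mathcal R$ and of inputs $U_i$ drawn independently from their conditional laws given $\vartheta_i$. Let $k_\omega(u|\vartheta)$ be the density of such a law relative to the uniform law on $I$, and let $\nu_0$ be the truncated law of $\vartheta$. The form of the normal density yields

$$|k_\omega(u|\vartheta)-1|\le C\rho,\qquad\int k_\omega(u|\vartheta)\,\nu_0(d\vartheta)=1+O(1/n).$$

As in [3], such a channel contracts relative entropy by a factor of order $\rho^2$. Indeed, let $\nu_i$ be the law of $\vartheta_i$ given $\mathcal R,\vartheta_1,\dots,\vartheta_{i-1}$. Under the same conditioning, the relative density of $U_i$ differs from $1$ by at most $C\rho\|\nu_i-\nu_0\|_{TV}+C/n$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, its relative entropy is at most $C\rho^2\mathrm{KL}(\nu_i\|\nu_0)+C/n^2$. By convexity, conditioning on the earlier $U$'s in place of the earlier $\vartheta$'s cannot increase the mean of this relative entropy.

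By Lemma 3(b) and the chain rule, $E\sum_i\mathrm{KL}(\nu_i\|\nu_0)\le\mathrm{KL}(P\|Q)$. Since $\mathcal R$ is independent of $\omega$, the information about $\omega$ is at most

$$C\rho^2\,\mathrm{KL}(P\|Q)+1\le(\log n)^Cw^{2p}(n+\sigma^{-3})+1=o(D).$$

Lemma 4 gives $R_n(\sigma)\ge chw^{2p}$, and $\gamma$ is arbitrarily small. □

## V. Identification Algorithm

We now show that the term $\sigma^{-3}$ in Theorem 2 can be attained. Without noise, the numbers $Y_t-m(U_t)$ and the numbers $aY_t$ form the same set, apart from one element of each. Our algorithm compares the empirical characteristic functions of these two sets at frequencies up to $1/\sigma$.

Let $p>1$ and $\sigma=n^{-s}$, where

$$\frac13<s<s_p:=\min\Big\{\frac p{2p+1},\ \frac{2p+1}{6p}\Big\}. \tag{8}$$

This interval is nonempty, and $s_p<1/2$. Put $K=\lfloor1/\sigma\rfloor$ and $\varepsilon=\sigma^{3p/(2p+1)}$, and fix $\gamma>0$ with $s+\gamma<p/(2p+1)$. By [14], $\mathcal H(p,L)$ contains an $\varepsilon$-net $\mathcal N$ in the uniform norm with $\log|\mathcal N|\le C\varepsilon^{-1/p}$. Call $m'\in\mathcal N$ *admissible* if

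$$\|m'-\tilde m\|_\infty\le\sigma n^{-\gamma},\qquad\Big|\int(m'-\tilde m)\Big|\le2\varepsilon.$$

For $k=1,\dots,K$, define

$$S_k(m')=\sum_{t=1}^n\Big[e^{ik(Y_t-m'(U_t))+k^2\sigma^2/2}-e^{ikaY_t+k^2a^2\sigma^2/2}\Big].$$

Give $\mathbb C^K$ the inner product $\langle y,y'\rangle=K^{-1}\sum_ky_k\overline{y'_k}$ and its norm $\|\cdot\|$. The estimate $\hat m$ is an admissible minimizer of $\|S(m')\|$, or zero if no element is admissible. It is an order-statistics algorithm.

*Theorem 3:* Let $p>1$ and let (8) hold. For system (1), uniformly over $\mathcal M(p,L)$,

$$E\int_0^1(\hat m-m)^2\le C\sigma^{6p/(2p+1)}\log^{10}n.$$

We need a lemma on martingales, proved in Appendix B.

*Lemma 5:* Let $m\in\mathcal M(p,L)$. Let $d_t\in\mathbb C^K$ have coordinates $e^{ik\lambda X_{t-1}}c_k(U_t,Z_t)$, where $\lambda\in\{a,a^2\}$, $Ec_k=0$, $E\max_k|c_k|^2\le1$, and $|c_k|\le b$. Let $d_t'$ be another such sequence. If $b\ge1$, $1\le x=o(K)$, and $Kb^2x\ell^2\le n$, then with probability at least $1-C\ell e^{-x}$,

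$$\Big\|\sum_td_t\Big\|^2\le3n,\qquad\Big|\Big\langle\sum_td_t,\sum_td_t'\Big\rangle-\sum_t\langle d_t,d_t'\rangle\Big|\le Cn\sqrt{x/K}.$$

*Proof of Theorem 3:* By Lemma 1 and (8), the following holds with probability $1-O(1/n)$. An element of $\mathcal N$ nearest to $m$ is admissible, and for each admissible $m'$ the difference $\Delta=m-m'$ satisfies

$$\|\Delta\|_\infty\le2\sigma n^{-\gamma},\qquad\Big|\int\Delta\Big|\le3\varepsilon. \tag{9}$$

Take $x=C\varepsilon^{-1/p}$ with $C$ so large that $|\mathcal N|\ell e^{-x}\le1/n$. A bound that fails with probability $O(\ell e^{-x})$ for fixed $\Delta$ may then be used simultaneously for all elements of the net satisfying (9). Put

$$\eta=K\varepsilon,\qquad\varrho=K\max(\|\Delta\|_2,\varepsilon).$$

Then $\eta\asymp\sqrt{x/K}$, and $\eta\to0$ because $p>1$.

Let $\Phi_k(\lambda)=\sum_te^{ik\lambda X_{t-1}}$ for $\lambda\in\{a,a^2-a\}$ and $|k|\le K$. Changing $X_0$ or one input changes this sum by $O(\log n)$. By the bounded differences inequality [15], all these sums are within $\sqrt n\log^2n$ of their means with probability $1-O(1/n)$.

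The density of $X_t$ is Lipschitz with bounded support, so Bessel's inequality gives $\sum_kk^2|E\Phi_k(\lambda)|^2\le Cn^2$. Since $K^3\ge n$,

$$K^{-1}\sum_{k=1}^Kk^2|\Phi_k(\lambda)|^2\le CnK^2\log^4n. \tag{10}$$

The mean of the matrix $[\Phi_{k-k'}(a)]$ has norm at most $Cn$, and the deviation from the mean has norm at most $K\sqrt n\log^2n\le n$. Hence, for all $y\in\mathbb C^K$,

$$\sum_{t=0}^n\Big|K^{-1}\sum_ky_ke^{ikaX_t}\Big|^2\le C(n/K)\|y\|^2. \tag{11}$$

Write $H_k(z)=e^{ik\sigma z+k^2\sigma^2/2}$ and $\delta_k=\int(e^{ik\Delta}-1)$. Then $S(m)=N'-N''$ up to a vector of norm at most $2$, and $S(m')=S(m)+A+T$, where

$$N_k'=\sum_te^{ikaX_{t-1}}(H_k(Z_t)-1),\qquad N_k''=\sum_te^{ikaX_t}(H_{ka}(Z_t)-1),$$

$$A_k=\sum_te^{ikaX_{t-1}}\big[H_k(Z_t)(e^{ik\Delta(U_t)}-1)-\delta_k\big],\qquad T_k=\delta_k\Phi_k(a).$$

We begin with $T$. By (9), $|\delta_k|\le k(3\varepsilon+n^{-\gamma}\|\Delta\|_2)$. Thus (10) gives

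$$\|T\|\le C\sqrt n\,(\eta+n^{-\gamma}\varrho)\log^2n. \tag{12}$$

Given the inputs, $\langle N',T\rangle$ and $\langle N'',T\rangle$ are sums of independent centered terms bounded by $C\|T\|$. By (11), their variances are at most $C(n/K)\|T\|^2$. Freedman's inequality yields

$$|\langle S(m),T\rangle|\le C\sqrt n\,\eta\,\|T\|. \tag{13}$$

Next, Lemma 5 applies to $N'/C$, $N''/C$, and $A/(C\varrho)$ with $b=C/\eta$, because $Kb^2x\ell^2\le CK^2\ell^2\le n$. For $N''$, use $aX_t=a^2X_{t-1}+am(U_t)$. It follows that $\|A\|\le C\sqrt n\varrho$. It also follows that $\|A\|^2+2\operatorname{Re}\langle N'-N'',A\rangle$ differs by $O(n\varrho\eta)$ from the sum of its diagonal terms, those with equal time indices.

The diagonal terms are bounded by $C$ and have conditional variances $O(\varrho^2)$. Their sum therefore differs from the sum of their conditional means by $O(\varrho\sqrt{nx}+x)=O(n\varrho\eta)$. For $\langle N'',A\rangle$, the conditional means sum in modulus to at most

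$$C\|\Delta\|_2K^{-1}\sum_kk|\Phi_k(a^2-a)|\le C\varrho\sqrt n\log^2n=O(n\varrho\eta).$$

For $\|A\|^2+2\operatorname{Re}\langle N',A\rangle$, each conditional mean equals

$$v(\Delta):=K^{-1}\sum_k\big[\operatorname{var}(H_k(Z)e^{ik\Delta(U)})-\operatorname{var}H_k(Z)\big]=K^{-1}\sum_k\operatorname{var}e^{ik\Delta(U)}.$$

Since $K\|\Delta\|_\infty\to0$, we have $v(\Delta)\asymp K^2\operatorname{var}\Delta(U)$. Together with (12) and (13), this gives

$$n^{-1}\big(\|S(m')\|^2-\|S(m)\|^2\big)=v(\Delta)+O(\varrho\eta\log^4n)+o(\varrho^2).$$

At the element nearest to $m$, the right side is $O(\eta^2\log^4n)$. If $\|\Delta\|_2\ge\varepsilon\log^5n$, then $\operatorname{var}\Delta(U)\ge\|\Delta\|_2^2/2$ by (9), and the right side is at least $c\eta^2\log^{10}n$. Hence $\|\hat m-m\|_2\le\varepsilon\log^5n$ with probability $1-O(1/n)$. The estimate is bounded and $\varepsilon^2\ge1/n$, so the theorem follows. □

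## VI. Convergence Rates

Lemma 1, Theorems 1–3, and the monotonicity of $R_n$ answer the question posed in Section I.

*Theorem 4:* Consider system (1) with $p\ne1$ and $\sigma=n^{-s}$, $0<s\le\infty$. There is a $\delta>0$ such that $R_n(\sigma)=O(n^{-2p/(2p+1)-\delta})$ if and only if $p>1$ and $s>1/3$. Moreover, for $p>1$ and $0<s<s_p$,

$$R_n(\sigma)=n^{-\frac{2p}{2p+1}\max(1,\,3s)+o(1)}.$$

The situation is different when time is known. The pairs $(U_t,Y_t-aY_{t-1})$ with even $t$ then form an independent regression sample with noise variance $(1+a^2)\sigma^2$. Standard local polynomial fitting gives an error of order $(\sigma^2/n)^{2p/(2p+1)}+n^{-2p}$, up to logarithms. Every $s>0$ thus improves the exponent. The table gives three examples, with factors $n^{o(1)}$ omitted.

| $p$ | $\sigma$ | Classical rate | Minimax rate, sorted data | Attainable in time order |
|---|---|---|---|---|
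| $1/2$ | $0$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |
| $2$ | $n^{-1/3}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/3}$ |
| $2$ | $n^{-3/8}$ | $n^{-4/5}$ | $n^{-9/10}$ | $n^{-7/5}$ |

## VII. Final Remarks

The algorithms of [7] treat the response to earlier inputs as noise. For system (1) and $p\ne1$, we have found exactly when this costs nothing in the exponent once the data are sorted. Since the bumps in (4) integrate to zero, the lower bounds also apply when $m$ is sought only up to an additive constant.

The algorithm of Section V searches a net and uses $a$ and $\sigma$. It establishes a rate and is not meant as a practical procedure. We have not determined the exponent for $p>1$ and $s\ge s_p$, or for $\mathcal M(1,L)$ and $s>1/3$. The thresholds for a given linear subsystem of higher order also remain open.

## Appendix A

*Proof of Lemma 3:* Note that $|V_t|\le1/4$.

*Step 1: Clusters.* Place consecutive visits in the same cluster if their times differ by at most $\ell$. With $k_0=\lceil2/\gamma\rceil$, the probability of a cluster with more than $k_0$ visits is at most $n(\ell h)^{k_0}=o(1)$. We condition on there being none. The *type* of a cluster is the sequence of gaps between its visits.

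Given the visit times and the states just before and at the visits, the records in the intervening stretches are drawn from conditional laws that do not involve $M$. For each stretch, this law depends only on its length and on the given states at its ends.

Define $P_M$ by drawing the state just before each cluster afresh from $g_\infty$, and filling the stretches from the same conditional laws. By Lemma 2(ii), this changes the law by at most $Cn|a|^{\ell/2}$, which proves (a). From now on we condition on the number of clusters of each type. These numbers will have the same law under $Q$.

*Step 2: Layers.* A *layer* consists of the $j$th visits of all clusters of one type. There are at most $k_0^2\ell^{k_0}$ layers. For each type, list the values $aV_{t-1}$ at the first visits of its clusters. For each layer, list the triples $(z_t,V_t,aV_{t'-1})$, where $t'$ is the next visit of the cluster. The third entry is omitted at a last visit. Shuffle all lists independently, and call the result $\mathcal D$.

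Suppose there are $n_c\ge1$ clusters. Let $\Gamma$ specify, by positions in the lists, which initial value comes first in time, which last-visit record comes last, and which initial value follows each of the other last-visit records. It has $n_c\cdot n_c!$ possible values.

The probability of a pattern of visits depends only on their number. Hence the order of the clusters is uniform and independent of the lengths of the stretches outside them, and the lengths between clusters are exchangeable. This has two consequences.

- The shuffled records can be generated from $(\mathcal D,\Gamma)$ by a randomization that does not involve $M$ and only copies the labels at visits.
- Given $M$, $\mathcal D$, and the grouping of list entries into clusters, $\Gamma$ is uniform on $n_c!$ values.

If $\Gamma$ is made uniform on all its values under $Q$, it adds at most $\log n$ to the relative entropy. It thus suffices to bound the relative entropy for $\mathcal D$.

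*Step 3: The law $Q$.* Consider a layer with $N\ge1$ visits. Write $(z_i,y_i)$ for the first two entries of its list. Let $v_1,\dots,v_N$ be the values $aV_{t-1}$ preceding its visits, as they appear in the previous list of that type. Given $M$, the $v_i$ are independent with a common density $f$.

By Lemma 2(i), $f$ is the convolution of a density $g$ with the law of a variable bounded by $C\varepsilon$, where $g$ does not depend on $M$ and $|g''|\le C$. On the circle $[-1/2,1/2)$, put

$$q=\frac{g+\epsilon_N^2}{1+\epsilon_N^2},\qquad\epsilon_N^2=\varepsilon^2+\frac1N.$$

Nonnegativity of $g$ gives $|g'|\le C\sqrt g$. Hence $\sqrt q$ is $C$-Lipschitz, and $q(v+d)\asymp q(v)$ for $|d|\le2\varepsilon$. By Taylor's formula and the definition of $q$,

$$|f-q|\le C\epsilon_N\sqrt q,\qquad f\le Cq,\qquad|(\log q)''|\le C/q,\qquad1/q\le2N. \tag{A.1}$$

Under $Q$, draw the $(z_i,y_i)$ independently from $\nu\otimes q$, independently of all earlier lists. Draw the initial values, and the third entries given the $y_i$, as under $P_M$. This gives (b). The likelihood ratio of $\mathcal D$ is the product over layers of

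$$F(M)\prod_i\frac{q(v_i)}{q(y_i)},\qquad F(M)=\frac1{N!}\sum_{\pi\in S_N}\prod_i\frac{\kappa(y_i-v_{\pi(i)}-M(z_i))}{q(v_i)}.$$

By (A.1), $|\int fq'/q|=|\int(f-q)q'/q|\le C\epsilon_N$. Given $M$, the increment $M(z)+\zeta$ is independent of the preceding value $v$. A second-order expansion of $\log q$ therefore gives $E\sum_i\log(q(v_i)/q(y_i))\le CN\epsilon_N^2$. Writing $\mathcal L(M)$ for the product of the $F(M)$ over layers, the relative entropy for $\mathcal D$ is at most

$$E\log\int\mathcal L(M')\,\Pi(dM')+C\sum_{\text{layers}}(N\varepsilon^2+1). \tag{A.2}$$

*Step 4: One layer.* Fix $M$ and $M'$. Under $P_M$, the labels of a layer are independent of the earlier lists. Integrating over them and over the $\zeta$'s gives a permanent:

$$E\{F(M')\mid\text{earlier lists}\}=\frac1{N!}\operatorname{per}\left[\frac{r(v_j-v_i)}{\sqrt{q(v_i)q(v_j)}}\right]_{i,j}.$$

Since $r$ vanishes outside $[-2\varepsilon,2\varepsilon]$, the entries in row $i$ are at most $C\|r\|_\infty/q(v_i)$. The Fourier coefficients of $r$,

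$$\hat r_k=|\hat\kappa_k|^2\int e^{-2\pi ik(M-M')}\,d\nu,$$

are absolutely summable. Put

$$\mu_k=\frac1N\sum_j\frac{e^{2\pi ikv_j}}{\sqrt{q(v_j)}},\qquad\Theta=\frac1N\sum_j\frac1{q(v_j)}.$$

By (B.1) below, the conditional expectation is at most $e^\psi$, where

$$\psi=N\Big(\sum_k\hat r_k|\mu_k|^2-1\Big)+\big(1+C\Theta\|r\|_\infty\big)\log(n+1).$$

Let $\Psi$ be the sum of the $\psi$ over layers. Each $\psi$ depends on the data only through earlier lists, so successive conditioning yields

$$E_{P_M}\{\mathcal L(M')e^{-\Psi}\}\le1. \tag{A.3}$$

*Step 5: Two draws from the posterior.* The posterior has density proportional to $\mathcal L$ with respect to $\Pi$. Let $E^*$ denote expectation when $M\sim\Pi$, $\mathcal D\sim P_M$, and $M'$ is drawn from the posterior. For any $\Lambda_0\ge0$, Jensen's inequality under the posterior, followed by Jensen's inequality under $E$ and by (A.3), gives

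$$\begin{aligned}E\log\int\mathcal L\,d\Pi&\le E\log\int\mathcal L(M')e^{-\Psi+\Lambda_0\|r\|_\infty}\,\Pi(dM')+E^*\{\Psi-\Lambda_0\|r\|_\infty\}\\&\le\log\iint e^{\Lambda_0\|r\|_\infty}\,d\Pi\,d\Pi+E^*\{\Psi-\Lambda_0\|r\|_\infty\}.\end{aligned} \tag{A.4}$$

Under $E^*$, the functions $M$ and $M'$ are independent and identically distributed given $\mathcal D$. Therefore

$$\alpha_k:=E^*\{\hat r_k\mid\mathcal D\}=|\hat\kappa_k|^2\int\big|E\{e^{2\pi ikM(z)}\mid\mathcal D\}\big|^2\,\nu(dz)$$

satisfies

$$0\le\alpha_k\le|\hat\kappa_k|^2\le1,\qquad\sum_k\alpha_k=E^*\{r(0)\mid\mathcal D\}. \tag{A.5}$$

The $\mu_k$ are functions of $\mathcal D$, so we may replace $\hat r_k$ by $\alpha_k$ in $E^*\psi$. Since $\alpha_k\ge0$, we may then bound each $|\mu_k|^2$ from above.

Let $\bar\mu_k=E\{\mu_k\mid M\}$. These are the Fourier coefficients of $f/\sqrt q$, which by (A.1) is within $C\epsilon_N$ of the Lipschitz function $\sqrt q$. Hence

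$$\sum_k|\bar\mu_k|^2=1+\int\frac{(f-q)^2}q\le1+C\epsilon_N^2,\qquad\sum_{|k|>1/\varepsilon}|\bar\mu_k|^2\le C\epsilon_N^2.$$

Given $M$, we have $\operatorname{var}\mu_k\le C/N$. The low frequencies thus satisfy

$$N\,E\Big(\sum_{|k|\le1/\varepsilon}|\mu_k|^2-1\Big)\le C(N\varepsilon^2+1/\varepsilon).$$

Given $M$, both $\sqrt N\mu_k$ and $\Theta$ are sums of independent terms bounded by $2$, with total variance at most $C$. Also $E\{\Theta\mid M\}\le C$. For any fixed $C_1$, Freedman's inequality shows that, outside an event of probability $n^{-C_1}$,

$$\Theta\le C\log n,\qquad N|\mu_k|^2\le2N|\bar\mu_k|^2+C\log^2n\quad\text{for all }|k|\le n^{C_1}.$$

We always have $N|\mu_k|^2\le2n^2$, $\Theta\le2n$, $\|r\|_\infty\le n^{1/\gamma}$, and $|\hat\kappa_k|\le n^{1/\gamma}/|k|$. For large $C_1$, the exceptional event and the frequencies above $n^{C_1}$ therefore contribute $O(1)$. Using (A.5) for the remaining frequencies, we get

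$$E^*\psi\le C(N\varepsilon^2+1/\varepsilon+\log n)+C(\log^2n)\,E^*\|r\|_\infty.$$

Take $\Lambda_0=Ck_0^2\ell^{k_0}\log^2n$. The last term, summed over layers, is then canceled in (A.4).

The layer sizes add up to the number of visits, whose mean is at most $2nh$. By (A.2), (A.4), and Step 2, the total relative entropy is at most

$$Cnh\varepsilon^2+(\log n)^C/\varepsilon+\log\iint e^{\Lambda_0\|r\|_\infty}\,d\Pi\,d\Pi.$$

Finally, $\|r\|_\infty\ge1/(4\varepsilon)$, so increasing $\Lambda_0$ absorbs the middle term. This proves (3). □

## Appendix B

### B.1 Permanents

If $A$ is an $N\times N$ matrix with $0\le A_{ij}\le b_i$, then

$$\log\frac{\operatorname{per}A}{N!}\le\frac1N\sum_{i,j}A_{ij}-N+\Big(1+\frac1N\sum_ib_i\Big)\log(N+1). \tag{B.1}$$

We follow the argument of [16]. Assume $\operatorname{per}A>0$, and draw a permutation $\pi$ with probability proportional to $\prod_iA_{i\pi(i)}$. With $H$ denoting entropy,

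$$\log\operatorname{per}A=H(\pi)+\sum_iE\log A_{i\pi(i)}.$$

Give the rows independent uniform marks in $[0,1]$, and reveal $\pi$ in decreasing order of the marks. By the chain rule and Gibbs' inequality, row $i$ contributes at most the expected logarithm of the sum of its entries in columns not yet used. Given $\pi$ and the mark $y$ of row $i$, each column other than $\pi(i)$ is unused with probability $y$. With $s_i=\sum_jA_{ij}$, Jensen's inequality gives

$$\log\operatorname{per}A\le\sum_i\int_0^1\log(b_i+ys_i)\,dy.$$

Bound the logarithm by its tangent at $1+yN$. The $i$th integral is then at most

$$(1+1/N)\log(N+1)-2+s_i/N+(b_i/N)\log(N+1).$$

Summing over $i$ and using $\log N!\ge N\log N-N+1$ proves (B.1).

### B.2 Martingales

*Proof of Lemma 5:* Let $\Sigma_t$ and $\Sigma_t'$ be the partial sums of $d_t$ and $d_t'$, taken to be zero for $t\le0$. Let $\mathcal F_t$ be generated by the inputs and noise up to time $t$. Let $\tau$ be the first time at which $\|\Sigma_t\|^2$ or $\|\Sigma_t'\|^2$ exceeds $3n$.

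The martingale $\sum_{t\le\tau}\langle\Sigma_{t-1},d_t'\rangle$ has increments bounded by $b\sqrt{3n}$. Its conditional variances are at most $2v_t+2\ell^2b^2$, where

$$v_t=1_{\{\tau>t-\ell\}}\,E\{|\langle\Sigma_{t-\ell},d_t'\rangle|^2\mid\mathcal F_{t-1}\}\le3n.$$

Up to an error $O(|a|^\ell)$, the state $X_{t-1}$ equals a variable with the stationary law that is independent of $\mathcal F_{t-\ell}$ and of $(U_t,Z_t)$. That law has a bounded density with bounded support. Bessel's inequality therefore gives $E\{v_t\mid\mathcal F_{t-\ell}\}\le Cn/K$.

Within one residue class of $t$ modulo $\ell$, successive conditioning and the bound $e^y\le1+2y$ on $[0,1]$ yield

$$E\exp\Big(\sum v_t/(3n)\Big)\le\exp\big(Cn/(\ell K)\big).$$

Thus, except with probability $\ell e^{-x}$, the total conditional variance is at most

$$C(n^2/K+n\ell x+n\ell^2b^2)\le Cn^2/K.$$

By Freedman's inequality, with probability at least $1-C\ell e^{-x}$ the stopped martingale is bounded by

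$$C\big(n\sqrt{x/K}+bx\sqrt n\big)\le Cn\sqrt{x/K}.$$

The same argument applies to the other three pairings of $\Sigma,\Sigma'$ with $d,d'$.

Except with probability $2e^{-cn/b^2}\le2e^{-x}$, both $\sum_t\|d_t\|^2$ and $\sum_t\|d_t'\|^2$ are at most $2n$. Expanding the squared norms at time $\min(\tau,n)$ shows that they are at most $2n+o(n)$. Hence $\tau>n$, which is the first assertion. Expanding $\langle\Sigma_n,\Sigma_n'\rangle$ gives the second. □
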